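# Rate optimality up to logarithms of local updates among multigrid and preconditioned Langevin samplers, for lattice target distributions convex at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multigrid Monte Carlo and Fourier acceleration remove the slowing down of local samplers for Gaussian fields. We study them for target distributions on $d$ sites of a lattice of fixed dimension, with a finite-range quadratic interaction and regular single-site potentials that are uniformly convex outside a bounded interval. The $\varphi^4$ model with fixed couplings is an example at every temperature. Let $\gamma$ be the spectral gap of one sweep of the single-site Gibbs sampler, and let $\ell=\log^3d+\log(1/\gamma)$. We show that exact resampling along any linear subspace whose projection matrix has diagonal at most $c/\ell$ is worth only a constant number of sweeps. Such a subspace can have dimension of order $d/\ell$. Consequently, multigrid Monte Carlo with multicolour relaxation and bounded cycle index cannot reduce the autocorrelation time of any observable by more than a power of $\ell$. It therefore has the same dynamic critical exponent as the Gibbs sampler, as Goodman and Sokal found numerically for $\varphi^4$. Also, for every constant preconditioning matrix with diagonal at most one, the Langevin diffusion and exact Hamiltonian Monte Carlo, run for unit time, have spectral gap $O(\ell\gamma)$.

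**Keywords:** Markov chain; Monte Carlo; Multigrid; Preconditioning; Critical slowing down; Chaining

## 1 Introduction

In high dimension, Markov chain Monte Carlo (MCMC) methods with small local moves can be very slow. A common response is to add large collective increments to the current state. Since there are many ways to do so, it is important to know whether any of them can improve the rate of convergence.

For the random walk Metropolis (RWM) algorithm, Roberts et al. [1997] found the rate $d$ for product targets and Gaussian increments. Kamatani [2014] found the rate $d^2$ for heavy-tailed scale mixtures of normal distributions, and proved that no symmetric increment distribution improves the exponent. That paper uses rotational symmetry of the target, and leaves open what long increments can do for multimodal targets. In fixed dimension they can help considerably (Guan and Krone [2007]).

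Long increments fail in the RWM algorithm because they are rejected. Two classical methods avoid this obstacle. Multigrid Monte Carlo (Goodman and Sokal [1989]; see Liu and Sabatti [2000] for Bayesian computation) draws the increment from the conditional distribution of the target along coarse directions. Fourier acceleration (Batrouni et al. [1985]) follows the Langevin diffusion with a preconditioning matrix that speeds up the long wavelengths. The same matrix can be used in Hamiltonian Monte Carlo (HMC; Duane et al. [1987]). For the Gaussian free field, both methods remove the slowing down entirely.

Much less is known for non-Gaussian targets. For the $\varphi^4$ model, the experiments of Goodman and Sokal showed only a bounded gain. The autocorrelation time appeared to diverge at the critical point with the same exponent as for the single-site Gibbs, or heat-bath, sampler (see also Sokal [1997]). Grabenstein and Pinn [1992] gave an explanation through an approximate formula for acceptance rates. To our knowledge there has been no proof. Limitations of linear preconditioning have been studied through condition numbers of log-concave targets (Hird and Livingstone [2023]), which does not reach critical or multimodal targets.

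There are three difficulties. The rate of the Gibbs sampler is itself unknown, so the algorithms must be compared directly. Acceptance rates say nothing about exact resampling or exact dynamics. Finally, the multigrid W-cycle visits its coarsest levels a polynomial number of times, so a bound for each separate move is not enough.

In this paper we bound an ideal algorithm that resamples all coarse directions at once. We treat lattice targets with a finite-range quadratic interaction and regular single-site potentials that are uniformly convex at infinity (Assumption 1). No condition is placed on the temperature. Write $\gamma$ for the spectral gap of a Gibbs sweep and $\ell=\log^3d+\log(1/\gamma)$. The key result, Theorem 3.1, says that the ideal algorithm is worth only a constant number of sweeps, provided its directions are spread over at least of order $\ell$ sites. It follows that multigrid cycles with multicolour relaxation and bounded index gain at most a power of $\ell$ (Theorem 3.2). Exact Langevin and Hamiltonian dynamics over unit time gain at most a factor of order $\ell$, for any preconditioner with diagonal at most one (Theorem 3.3).

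The reason is a hidden convexity. The potential is not convex along the coarse directions. However, at a typical point it has a supporting paraboloid that is valid in all these directions and at all distances. Approximating a posterior by a log-concave law through its average curvature is an idea used by Nickl and Wang [2024] for regression with independent observations. Our chaining estimate follows Rudelson and Vershynin [2008]; see Jambulapati et al. [2024] for related nonlinear sums. We pass between gradients and Markov chains by the smoothing device described in Andrieu and Power [2026].

Section 2 gives the assumption and the measures of efficiency. Section 3 states the results, and Section 4 proves them. Two technical lemmas are proved in Appendix A.

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm, the sup norm and the inner product of vectors. For a matrix, $\|\cdot\|$ is the operator norm. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_\pi$. The vector $w_B$ agrees with $w$ on $B$ and vanishes elsewhere. The class $C_b^1$ consists of bounded functions with bounded continuous gradient.

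## 2 High-dimensional MCMC on a lattice

### 2.1 Assumption for the target distribution

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^D$ with the sup distance. Let $\Lambda\subset\mathbb T$ have $d\ge3$ sites. Finite subsets of $\mathbb Z^D$ are included by taking $L$ large. The target distribution on $\mathbb R^\Lambda$ is
$$
\pi(dx)\propto e^{-V(x)}dx,\qquad V(x)=\tfrac12\langle x,Ax\rangle+\sum_{i\in\Lambda}U_i(x_i),
$$
and $X$ denotes a random vector with law $\pi$.

**Assumption 1.** There are $K\ge1$, $\kappa>0$ and $r\in\mathbb N$ with the following properties.

1. The matrix $A$ is symmetric and positive semidefinite, $|A_{ij}|\le K$, and $A_{ij}=0$ if $i$ and $j$ are at distance more than $r$.
2. Each $U_i$ is $C^3$ with $U_i''\ge-K$, and $U_i''\ge\kappa$ outside an interval $I_i$ of length $K$.
3. $|U_i'''|\le K(1+|U_i''|)$. Thus $\log(1+|U_i''|)$ is $K$-Lipschitz.

Positive constants such as $c$ and $C$ depend only on $(D,r,K,\kappa)$. Unnumbered constants may change from line to line.

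**Example 1** ($\varphi^4$ model). Let
$$V(x)=\sum_i(\alpha_4x_i^4+\alpha_2x_i^2+\eta_ix_i)-\sum_{i,j}J_{ij}x_ix_j,$$
where $\alpha_4>0$ and $J$ is bounded and of finite range. Moving a multiple of $\|x\|^2$ between the two sums gives Assumption 1. The constants are uniform when $\alpha_4,\alpha_4^{-1},\alpha_2$ and $J$ are bounded. The critical point, the low-temperature phase and couplings of both signs are all allowed.

**Example 2** (Robust spatial regression). Take a Gaussian prior whose precision matrix has finite range, bounded entries and eigenvalues at least $2\kappa$. Observe each site with Student $t$ noise. The posterior can be multimodal. It satisfies Assumption 1 with constants independent of the data.

For $B\subset\Lambda$, let $\pi_B$ be the conditional law of $x_B$ given the other coordinates. We use the same symbol for the conditional expectation, and $\mathrm{Var}_B$ for the conditional variance. Conditioning adds linear terms to the $U_i$, so every $\pi_B$ satisfies Assumption 1 with the same constants.

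Fix a smooth compactly supported function $b$ with $b''\le\kappa/2$ everywhere and $b''\le-K-\kappa$ on $[0,K]$. Let $b_i$ be its translate corresponding to $I_i$. Then $(U_i-b_i)''\ge\kappa/2$. Let $m_B$ minimize $V-\sum_ib_i(x_i)$ over $x_B$, with the other coordinates fixed.

We use the following standard facts (Bakry et al. [2014], Chapters 4 and 5).

- If $W-\rho\|\cdot\|^2/2$ is convex, the law proportional to $e^{-W}$ has Poincaré constant at most $1/\rho$ and satisfies Gaussian concentration.
- Adding a function of oscillation $s$ to $W$ multiplies the Poincaré constant by at most $e^s$.
- The Poincaré constant of a product measure is the largest constant of its factors.

They give, for all boundary values and all $u\ge0$,
$$
\mathrm{Var}_B(g)\le e^{C|B|}\pi_B(\|\nabla_Bg\|^2),\qquad
\pi_B(\|x_B-m_B\|\ge u)\le e^{C|B|-cu^2}. \tag{2.1}
$$
The first bound can be made subexponential. A proof is in Appendix A.

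**Lemma 2.1.** Under Assumption 1, $\mathrm{Var}_B(g)\le\exp(C|B|^{D/(D+1)})\,\pi_B(\|\nabla_Bg\|^2)$ for $g\in C_b^1$.

### 2.2 Measures of efficiency

Let $P$ be a $\pi$-invariant kernel with stationary chain $(X_n)$. For nonconstant $f\in L^2(\pi)$, set
$$
\mathcal E_P(f)=\langle f,(I-P)f\rangle_\pi=\tfrac12\mathbb E(f(X_1)-f(X_0))^2,\qquad
\mathrm{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Var}_\pi(f)}.
$$
For a nonreversible kernel, this is the gap of $(P+P^*)/2$. If $P$ has norm less than one on centred functions, the integrated autocorrelation time is
$$\tau_P(f)=\sum_{n\ge0}\mathrm{Corr}(f(X_0),f(X_n)).$$
The asymptotic variance of the Monte Carlo average is then $(2\tau_P(f)-1)\mathrm{Var}_\pi(f)$.

Partition $\Lambda$ into colour classes $\Lambda_1,\dots,\Lambda_q$, with $q\le(2r+1)^D$, so that $A_{ij}=0$ for distinct sites of the same colour. Our reference algorithm is the Gibbs sweep $H=\pi_{\Lambda_q}\cdots\pi_{\Lambda_1}$. An example is the red-black heat-bath sweep. Put
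$$
\gamma=\mathrm{Gap}(H),\qquad \ell=\log^3d+\log(1/\gamma).
$$

For a positive definite matrix $\Sigma$, define
$$
\mathcal D_\Sigma(g)=\int\langle\nabla g,\Sigma\nabla g\rangle\,d\pi,\qquad
\mathcal K_\Sigma(f)=\inf_{g\in C_b^1}\big\{\|f-g\|_2^2+\mathcal D_\Sigma(g)\big\}.
$$
We omit the subscript when $\Sigma=I$. The next lemma is also proved in Appendix A.

**Lemma 2.2.** Under Assumption 1, for $f\in L^2(\pi)$,
$$
c\,\mathcal E_H(f)\le\mathcal K(f)\le C(\|f\|_2^2-\|Hf\|_2^2)\le2C\,\mathcal E_H(f).
$$

Together with (2.1), this shows that $\gamma>0$. Also $\gamma\le1$, because $H$ annihilates some nonzero centred functions.

### 2.3 Coherence

The coherence of a nonzero subspace $F\subset\mathbb R^\Lambda$ is
$$
\delta(F)=\max_{w\in F\setminus\{0\}}\|w\|_\infty^2/\|w\|^2.
$$
It equals the largest diagonal entry of the orthogonal projection onto $F$. Let $\Lambda=\mathbb T$. Then the fields that are constant on the cubes of a partition of side $s$ have coherence $s^{-D}$. A translation-invariant subspace, such as the span of the low Fourier modes, has coherence $\dim F/d$.

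Resampling along $F$ means drawing from the law of $X$ given the coset $X+F$. We also condition on noisy linear observations. For a positive semidefinite matrix $\Theta$, let
$$
Y_\Theta=\Theta^{1/2}X+Z,\qquad \delta(\Theta)=\max_i\big((I+\Theta)^{-1}\big)_{ii},
$$
where $Z\sim N_d(0,I)$ is independent of $X$.

## 3 Main results

### 3.1 Exact resampling

**Theorem 3.1.** Under Assumption 1 there are $\delta_0,c,C>0$ with the following property. Let $(Y,\delta)$ be either $(X+F,\delta(F))$ or $(Y_\Theta,\delta(\Theta))$. If $\delta\le\delta_0/\log^3d$, then for all $f\in L^2(\pi)$,
$$
\mathbb E\,\mathrm{Var}(f(X)\mid Y)\le C\,\mathcal E_H(f)+e^{-c/\delta}\,\mathrm{Var}_\pi(f). \tag{3.1}
$$
If $\delta\le\delta_0/\ell$, the last term can be omitted.

Suppose that $P$ first generates $Y$, and then updates $X$ by any kernel that preserves the law of $X$ given $Y$. Then $\mathcal E_P(f)\le2\,\mathbb E\,\mathrm{Var}(f(X)\mid Y)$. So $\delta\le\delta_0/\ell$ implies
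$$
\mathcal E_P\le C\,\mathcal E_H,\qquad \mathrm{Gap}(P)\le C\gamma,
$$
however much computation is spent on the update. The same holds if $F$ or $\Theta$ is drawn at random, independently of the state, subject to the bound on $\delta$.

The case $\dim F=1$ contains RWM algorithms whose increments have low coherence, with any distribution of their length. At the other extreme, the theorem allows exact joint resampling of order $d/\ell$ Fourier modes.

### 3.2 Multigrid Monte Carlo

Let $\mathbb R^\Lambda=F_0\supset F_1\supset\dots\supset F_{k_*}$ satisfy $\delta(F_k)\le K2^{-kD}$. We enlarge $K$ if necessary.

**Definition 1.** A *relaxation at level $k$* is a $\pi$-invariant kernel that moves $x$ only within $x+\mathrm{span}(v_1,v_2,\dots)$. Here the $v_j\in F_k$ have disjoint supports of at most $K2^{kD}$ sites each, and $A$ has no nonzero entry between different supports.

Fix an integer $1\le\mu\le K$, the *cycle index*. A *cycle at level $k$* is a composition of at most $K$ relaxations at level $k$ and, if $k<k_*$, at most $\mu$ cycles at level $k+1$. A *multigrid kernel* is a cycle at level $0$, preceded or followed by $H$.

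The V-cycle has $\mu=1$ and the W-cycle has $\mu=2$. The definition covers piecewise constant and piecewise multilinear interpolation. On the coarse levels it covers heat-bath, Metropolis and over-relaxed updates in red-black or multicolour order.

**Theorem 3.2.** Let Assumption 1 hold and let $P$ be a multigrid kernel. Put $\nu=\log(e\ell)$ if $\mu=1$, and $\nu=\ell^{(\log_2\mu)/D}$ if $\mu\ge2$. Then
$$
c\gamma\le\mathrm{Gap}(P)\le C\nu^2\gamma,
$$
and for every nonconstant $f\in L^2(\pi)$,
$$
c\,\nu^{-4}\,\tau_H(f)\le\tau_P(f)\le C\,\tau_H(f).
$$

Consider a sequence of targets on $\Lambda=\mathbb T$ with fixed constants and $L\to\infty$. The theorem shows that the dynamic exponent
$$
z=\limsup_{L\to\infty}\frac{\log(1/\mathrm{Gap})}{\log L}\in[0,\infty]
$$
is the same for multigrid Monte Carlo and for the Gibbs sampler. If $z<\infty$, then $\ell=O(\log^3d)$. In that case the exponents of $\tau(f)$ also agree for every sequence of observables, and the V-cycle improves the gap by at most $O((\log\log d)^2)$.

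### 3.3 Preconditioned dynamics

Let $\Sigma$ be positive definite. Let $L_{\Sigma,t}$ be the time-$t$ kernel of the diffusion
$$
dX_s=-\Sigma\nabla V(X_s)\,ds+\sqrt{2\Sigma}\,dB_s.
$$
Its generator has spectral gap $\lambda(\Sigma)=\inf_g\mathcal D_\Sigma(g)/\mathrm{Var}_\pi(g)$. Let $M_{\Sigma,t}$ be the exact HMC kernel. It draws $p\sim N_d(0,\Sigma^{-1})$ and follows $\dot x=\Sigma p$, $\dot p=-\nabla V(x)$ for time $t$.

Multiplying $\Sigma$ by a scalar only changes the unit of time. We normalize by $\max_i\Sigma_{ii}\le1$, which allows eigenvalues as large as order $d$. For $D\ge3$, the Fourier preconditioner $(m^2-\Delta)^{-1}$ on $\mathbb T$, with $m\ge1/L$, meets this normalization up to a constant factor. For $D=2$ it does so up to a factor of order $\log L$.

**Theorem 3.3.** Let Assumption 1 hold and let $\max_i\Sigma_{ii}\le1$. For all $t>0$,
$$
\mathcal E_{L_{\Sigma,t}}\le C(1+t\ell)\,\mathcal E_H,\qquad
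\mathcal E_{M_{\Sigma,t}}\le C(1+t^2\ell)\,\mathcal E_H .
$$
Moreover, $\min\{\lambda(\Sigma),1\}\le C\ell\gamma$, whereas $\lambda(I)\ge c\gamma$.

Thus the identity is an optimal preconditioner for the unit-time Langevin kernel, up to a factor $C\ell$. For HMC with any $t\ge1$, the total integration time $t/\mathrm{Gap}(M_{\Sigma,t})$ is at least $c(\ell\gamma)^{-1/2}$.

### 3.4 Discussion

- The class contains very slow targets. Linear test functions give $\gamma\le C/\|\mathrm{Cov}(X)\|$, so $\gamma\to0$ whenever the susceptibility diverges. For the ferromagnetic $\varphi^4$ model with $D\ge2$ at any temperature below the critical one, Gunaratnam et al. [2025, Theorem 1.3] prove $\lambda(I)\le e^{-c'n^{D-1}}$ on large free boxes $\{-n,\dots,n\}^D$, where $c'>0$ depends on the model. Our theorems transfer this surface-order bound to multigrid kernels and to the preconditioned Langevin diffusion.

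- For the homogeneous $\varphi^4$ model on $\mathbb T$, the identity $\mathbb E\langle X,\nabla V(X)\rangle=d$ bounds the single-site variances. So Theorem 3.3 applies to a constant multiple of the exact covariance matrix. With this choice every linear function has Rayleigh quotient at least $c$, yet the gap is $O(\ell\gamma)$ when $\ell\gamma$ is small.

- The constants depend on $\kappa$, as they must in view of the massless Gaussian field. The theorems do not concern continuum limits in which the lattice coupling tends to zero, models with a continuous symmetry, or heavy-tailed targets.

- Goodman and Sokal's experiments suggest a bounded gain for the whole multigrid cycle. We prove this for subspaces of coherence at most $\delta_0/\ell$, but for the whole cycle we obtain only powers of $\nu$. We do not know whether a small constant coherence suffices.

- Theorem 3.3 concerns exact dynamics and does not cover Metropolis-adjusted numerical integrators. Nonlinear collective moves, such as the cluster algorithm of Brower and Tamayo [1989], are also outside its scope.

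## 4 Proofs

Assumption 1 is in force throughout this section.

### 4.1 Convexity in the mean

The first step is to show that every translation has a quadratic cost, uniformly in the volume.

**Lemma 4.1.** There is $c_0>0$ such that for every $B\subset\Lambda$, all boundary values and every $w\in\mathbb R^B$,
$$
\pi_B[V(x+w)-V(x)]\ge c_0\|w\|^2.
$$

*Proof.* Since $\pi_B$ satisfies Assumption 1, we may take $B=\Lambda$. The left side is the relative entropy $\mathrm{KL}(\pi\,\|\,\pi^w)$, where $\pi^w\propto e^{-V(\cdot+w)}$. Under both laws the sites of one colour are conditionally independent. Applying the chain rule to each colour and averaging gives
$$
\mathrm{KL}(\pi\,\|\,\pi^w)\ge\frac1q\sum_i\mathbb E\,\mathrm{KL}(\pi_{\{i\}}\,\|\,\pi^w_{\{i\}}).
$$
Let $J=\{i:w_i\neq0,\ w_i(Aw)_i\ge-\kappa w_i^2/4\}$. Then
$$
0\le\langle w,Aw\rangle\le\|A\|\,\|w_J\|\,\|w\|-\tfrac\kappa4(\|w\|^2-\|w_J\|^2),
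$$
so $\|w_J\|\ge c\|w\|$.

Fix $i\in J$ and the other coordinates. Write $t=w_i$, and let $p,\tilde p$ be the densities of $\pi_{\{i\}},\pi^w_{\{i\}}$. It suffices to prove $\mathrm{KL}(p\,\|\,\tilde p)\ge ct^2$. By reflection we may assume $t>0$, so that $(Aw)_i\ge-\kappa t/4$.

For some $\eta\in\mathbb R$ we have $p\propto e^{-v-b_i}$ and $\tilde p\propto e^{-\tilde v-b_i(\cdot+t)}$, where
$$
\begin{aligned}
v(s)&=(U_i-b_i)(s)+\tfrac12A_{ii}s^2+\eta s,\\
\tilde v(s)&=(U_i-b_i)(s+t)+\tfrac12A_{ii}s^2+(\eta+(Aw)_i)s.
\end{aligned}
$$
Let $m$ and $\tilde m$ be the minimizers of these strongly convex functions.

*Large $t$.* With $\theta=\kappa/(2\kappa+4K)$, the equation $v'(m)=0$ gives
$$
\tilde v'(m-\theta t)\ge\big(\tfrac\kappa2(1-\theta)-K\theta-\tfrac\kappa4\big)t=0.
$$
Hence $\tilde m\le m-\theta t$. The tail bound in (2.1) applies to both densities. For large $t$, the half-line $[m-\theta t/2,\infty)$ therefore has $p$-probability at least $1/2$ and $\tilde p$-probability at most $Ce^{-ct^2}$. This proves the claim for $t\ge t_0$, where $t_0$ is a constant.

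*Bounded $t$.* Let $t\le t_0$ and write $\tilde p=pe^{-\phi}$. Then
$$
\phi'(s)=\int_s^{s+t}U_i''+(Aw)_i,\qquad
\mathrm{KL}(p\,\|\,\tilde p)=\int(\phi+e^{-\phi}-1)\,p\ge\frac13\int\min\{\phi^2,1\}\,p .
$$
It suffices to find an interval of some length $3\sigma$ on which $p\ge c/\sigma$ and $\phi'\ge ct/\sigma$. Indeed, $|\phi|\ge ct/2$ then holds on its first or its last third.

Put $u=1+|U_i''(m)|$ and $W=\{s:|s-m|\le K+t_0+3\}$. By Assumption 1(3), the function $1+|U_i''|$ lies between $cu$ and $Cu$ on $W+[0,t_0]$.

Suppose first that $u>u_0$, where $u_0$ is a sufficiently large constant. Since $U_i''\ge-K$, both $U_i''$ and $v''$ then lie between $cu$ and $Cu$ on that set. By convexity, $\int e^{-(v-v(m))}\le Cu^{-1/2}$. So on $[m,m+3u^{-1/2}]$ we have $p\ge cu^{1/2}$ and $\phi'\ge cut$. We take $\sigma=u^{-1/2}$.

If $u\le u_0$, then $v''\le C$ on $W$, and hence $p\ge c$ on $W$. The points $s$ for which $[s,s+t]$ meets $I_i$ form an interval of length at most $K+t_0$. So $W$ contains an interval of length $3$ on which $\phi'\ge3\kappa t/4$. We take $\sigma=1$. ∎

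For a concentration argument we need bounded summands. Given $M\ge\max\{K,\kappa\}$, let
$$
h_i=\min\{U_i'',M\},\qquad \beta_i(s,t)=t^2\int_0^1(1-u)\,h_i(s+ut)\,du.
$$
The function $h_i$ is bounded by $M$ and is $K(1+M)$-Lipschitz. Also $h_i\ge\kappa-(K+\kappa)1_{I_i}$. Therefore
$$
\tfrac\kappa2t^2-K(K+\kappa)|t|\le\beta_i(s,t)\le U_i(s+t)-U_i(s)-tU_i'(s),\qquad
|\partial_t\beta_i(s,t)|\le M|t|. \tag{4.1}
$$

**Lemma 4.2.** Let $c_1=\min\{c_0/2,\kappa/4,1\}$. For every $n$ there is $M=M(n,D,r,K,\kappa)$ such that, for $|B|\le n$, all boundary values and $w\in\mathbb R^B$,
$$
\tfrac12\langle w,Aw\rangle+\sum_{i\in B}\pi_B[\beta_i(x_i,w_i)]\ge c_1\|w\|^2 .
$$

It is essential that $c_1$ does not depend on $n$.

*Proof.* By (4.1), the claim holds if $\|w\|\ge T:=4K(K+\kappa)\sqrt n/\kappa$. Assume $\|w\|\le T$.

Write $m=m_B$ and $u_i=1+|U_i''(m_i)|$. For $|t|\le T$,
$$
u_ie^{-K(T+|x_i-m_i|)}\le1+|U_i''(x_i+t)|\le u_ie^{K(T+|x_i-m_i|)}. \tag{4.2}
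$$
Let $A_0=K(2r+1)^D$, so that $\|A\|\le A_0$, and let $M_1=c_0+2A_0^2/c_0$.

By (2.1) and (4.2) there is $u_*=u_*(n)$ with the following property. If $u_i>u_*$, then $U_i''(x_i+t)\ge2M_1+K$ with $\pi_B$-probability at least $1/2$. Call these sites *stiff*. For $M\ge2M_1+K$, they satisfy $\pi_B[h_i(x_i+t)]\ge M_1$.

At the other sites, (2.1) and (4.2) bound $\pi_B[U_i''(x_i+t)^2]$ by a constant depending on $n$. We can therefore choose $M$ so large that, at those sites,
$$
\pi_B[(U_i''-h_i)(x_i+t)]\le c_0/2\qquad(|t|\le T).
$$

Split $w=w'+w''$, where $w''$ is the part on the stiff sites. Apply Lemma 4.1 to $w'$, using $\pi_B(\nabla_BV)=0$ and Taylor's formula. The left side of the claim is then at least
$$
\tfrac34c_0\|w'\|^2-A_0\|w'\|\|w''\|+\tfrac12M_1\|w''\|^2\ge\tfrac12c_0\|w\|^2 .\qquad∎
$$

### 4.2 Convexity at typical points

Fix an integer $R>r$ with $A_0Dr/R\le c_1$. Then fix $M$ from Lemma 4.2 with $n=R^D$, and put $a=c_1/8$. These are all constants.

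Let $\Theta$ be given, and write $\delta=\delta(\Theta)$ and $\|w\|_*^2=\langle w,(I+\Theta)w\rangle$. By the Cauchy–Schwarz inequality,
$$
\|w\|\le\|w\|_*,\qquad \|w\|_\infty\le\sqrt\delta\,\|w\|_*. \tag{4.3}
$$
Define
$$
Q(x,w)=\tfrac12\langle w,(A+\Theta)w\rangle+\sum_i\beta_i(x_i,w_i),\qquad
\Gamma(x)=\inf_{w\ne0}\frac{Q(x,w)}{\|w\|_*^2}.
$$
Since the $h_i$ are bounded and Lipschitz, $\Gamma$ is finite and $C$-Lipschitz.

**Proposition 4.1.** If $L\ge R$ and $\delta\le\delta_0/\log^3d$ for a sufficiently small constant $\delta_0$, then for $g\in C_b^1$,
$$
\int_{\{\Gamma<2a\}}g^2\,d\pi\le C\,\mathcal D(g)+Ce^{-c/\delta}\|g\|_2^2 .
$$

*Proof.* *Step 1: reduction to independent sums.* For $z\in\mathbb T$, let $B_z=\Lambda\cap(z+\{0,\dots,R-1\}^D)$ and
$$
\xi_z(w)=\sum_{i\in B_z}\big(\beta_i(X_i,w_i)-\pi_{B_z}[\beta_i(x_i,w_i)]\big),
$$
where the boundary values are those of $X$.

Each site lies in $R^D$ of the cubes. Two interacting sites lie together in between $(R-r)^D$ and $R^D$ of them. By the choice of $R$,
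$$
R^{-D}\sum_z\langle w_{B_z},Aw_{B_z}\rangle\le\langle w,Aw\rangle+c_1\|w\|^2 .
$$
Summing Lemma 4.2 over the cubes now gives
$$
Q(X,w)\ge4a\|w\|_*^2+R^{-D}\sum_z\xi_z(w). \tag{4.4}
$$

Divide the indices $z$ into $q'\le C$ classes, so that cubes in one class are at distance more than $r$ from each other. For class $k$, let $\Xi_k$ be the sum of its $\xi_z$. Let $\mathcal F_k$ be generated by the coordinates outside its cubes. Given $\mathcal F_k$, the summands of $\Xi_k$ are independent and centred.

*Step 2: chaining.* Let $\mathbb B=\{u:\|u\|_*\le1\}$ and $\rho>0$. By (4.1), for $u,u'\in\mathbb B$,
$$
|\xi_z(\rho u)-\xi_z(\rho u')|\le C\rho^2(\|u_{B_z}\|+\|u'_{B_z}\|)\,\|u-u'\|_\infty .
$$
The cubes of a class are disjoint. By Hoeffding's inequality, given $\mathcal F_k$, the process $\rho^{-2}\Xi_k(\rho u)$ has sub-Gaussian increments with respect to the metric $C\|u-u'\|_\infty$. It vanishes at $u=0$.

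Let $\mathcal N(s)$ be the covering number of $\mathbb B$ by sup-norm balls of radius $s$. The tail form of Dudley's inequality (Vershynin [2018], Theorem 8.1.6) gives, with conditional probability at least $1-2e^{-y^2}$,
$$
\sup_{u\in\mathbb B}\rho^{-2}|\Xi_k(\rho u)|\le C\int_0^{\sqrt\delta}\sqrt{\log\mathcal N(s)}\,ds+Cy\sqrt\delta. \tag{4.5}
$$

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann [1986]) states that, for any norm $|\cdot|$ on $\mathbb R^d$, the Euclidean unit ball can be covered by $\exp(C(\mathbb E|Z|)^2/s^2)$ balls of radius $s$ in that norm. Take $|v|=\|(I+\Theta)^{-1/2}v\|_\infty$. Each coordinate of $(I+\Theta)^{-1/2}Z$ has variance at most $\delta$, so
$$
\log\mathcal N(s)\le C\delta s^{-2}\log d .
$$
For $s\le\sqrt\delta/d$ we use instead $\log\mathcal N(s)\le d\log(3\sqrt\delta/s)$, which follows from (4.3). Thus the integral in (4.5) is at most $C\sqrt\delta\log^{3/2}d\le C\sqrt{\delta_0}$.

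Put $\rho_1=1+K(K+\kappa)\sqrt d/(2a)$. Let $\mathcal B_k$ be the event that
$$
|\Xi_k(w)|>(a/q')\|w\|_*^2\quad\text{for some $w$ with }1\le\|w\|_*\le\rho_1 .
$$
Apply (4.5) with $y=c/\sqrt\delta$, for a small constant $c$, to the $O(\log d)$ dyadic radii that cover this range. For small $\delta_0$ we obtain
$$
\mathbb P(\mathcal B_k\mid\mathcal F_k)\le e^{-c/\delta}. \tag{4.6}
$$

*Step 3: all lengths.* Suppose that no $\mathcal B_k$ occurs. By (4.4), the ratio $Q(X,w)/\|w\|_*^2$ is at least $3a$ for $1\le\|w\|_*\le\rho_1$.

If $w=\rho u$ with $\|u\|_*=1$ and $\rho<1$, the Lipschitz property of $h_i$ gives
$$
|\rho^{-2}Q(X,\rho u)-Q(X,u)|\le C\sum_i|u_i|^3\le C\sqrt\delta\le a.
$$
If $\|w\|_*>\rho_1$, then (4.1) gives
$$
Q(X,w)\ge4a\|w\|_*^2-K(K+\kappa)\sqrt d\,\|w\|_*\ge2a\|w\|_*^2.
$$
Hence $\{\Gamma<2a\}\subset\bigcup_k\mathcal B_k$.

*Step 4: conclusion.* Let $g_k=\mathbb E[g(X)\mid\mathcal F_k]$. By (2.1) and tensorization over the cubes, $\|g-g_k\|_2^2\le C\mathcal D(g)$. By (4.6),
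$$
\int_{\mathcal B_k}g^2d\pi\le2\|g-g_k\|_2^2+2\int_{\mathcal B_k}g_k^2\,d\pi\le C\mathcal D(g)+2e^{-c/\delta}\|g\|_2^2 .
$$
Summing over $k$ completes the proof. ∎

### 4.3 Proof of Theorem 3.1

We first prove that, for $g\in C_b^1$,
$$
\mathbb E\,\mathrm{Var}(g(X)\mid Y)\le C\,\mathcal D(g)+Ce^{-c/\delta}\,\mathrm{Var}_\pi(g). \tag{4.7}
$$
If $L<R$, then $d\le R^D$ and (4.7) follows from (2.1). So let $L\ge R$, and consider first $Y=Y_\Theta$.

Given $Y=y$, the law of $X$ is proportional to $e^{-V_y}$, where $V_y(x)=V(x)+\frac12\|y-\Theta^{1/2}x\|^2$. Let $\Omega=\{\Gamma\ge a\}$. By (4.1), every $x\in\Omega$ satisfies
$$
V_y(x')\ge V_y(x)+\langle\nabla V_y(x),x'-x\rangle+a\|x'-x\|^2\qquad\text{for all }x'\in\mathbb R^\Lambda .
$$
The set $\Omega$ is nonempty for small $\delta_0$, by Proposition 4.1 with $g=1$. Let $W_y(x')$ be the supremum of the right side over $x\in\Omega$. Then $W_y\le V_y$, with equality on $\Omega$, and $W_y-a\|\cdot\|^2$ is convex.

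Let $\phi$ be a bounded Lipschitz function that vanishes outside the closed set $\Omega$. The Poincaré inequality for $e^{-W_y}$ gives
$$
\inf_{s\in\mathbb R}\int(\phi-s)^2e^{-V_y}
\le\inf_{s\in\mathbb R}\int(\phi-s)^2e^{-W_y}
\le\frac1{2a}\int\|\nabla\phi\|^2e^{-W_y}
=\frac1{2a}\int\|\nabla\phi\|^2e^{-V_y}.
$$
Divide by $\int e^{-V_y}$ and average over $y$. This yields
$$
\mathbb E\,\mathrm{Var}(\phi(X)\mid Y)\le\mathcal D(\phi)/(2a).
$$

Now let $g$ be centred, and put $\psi=\min\{1,(\Gamma/a-1)^+\}$. The function $\psi$ is $C$-Lipschitz and vanishes outside $\Omega$. On $\{\Gamma\ge2a\}$ we have $\psi=1$, and $\nabla\psi=0$ almost everywhere there. Taking $\phi=\psi g$, we get
$$
\mathbb E\,\mathrm{Var}(g(X)\mid Y)\le a^{-1}\mathcal D(\psi g)+2\|(1-\psi)g\|_2^2
\le C\mathcal D(g)+C\int_{\{\Gamma<2a\}}g^2d\pi .
$$
Proposition 4.1 now gives (4.7).

Next let $Y=X+F$. Take $\Theta$ to be $n$ times the orthogonal projection onto $F^\perp$. Then $Y_\Theta$ is a function of $X+F$ and independent noise, so
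$$\mathbb E\,\mathrm{Var}(g(X)\mid X+F)\le\mathbb E\,\mathrm{Var}(g(X)\mid Y_\Theta).$$
Also $\delta(\Theta)\le\delta(F)+1/(1+n)\le2\delta(F)$ for large $n$. So (4.7) holds in this case too, after a change of constants.

Finally, let $f\in L^2(\pi)$. Write $f=g+(f-g)$, apply (4.7), and minimize over $g$. We obtain
$$
\mathbb E\,\mathrm{Var}(f(X)\mid Y)\le C\,\mathcal K(f)+Ce^{-c/\delta}\mathrm{Var}_\pi(f).
$$
Lemma 2.2 gives (3.1), after decreasing $c$ and $\delta_0$. We may assume $\delta_0\le c$. Then $\delta\le\delta_0/\ell$ implies $e^{-c/\delta}\le\gamma$, so the last term in (3.1) is at most $\mathcal E_H(f)$. ∎

### 4.4 Proof of Theorem 3.2

Let $\Pi_F$ denote conditional expectation given $X+F$.

*Step 1: one relaxation.* We claim that the subspace $F=\mathrm{span}(v_1,v_2,\dots)$ of any relaxation satisfies
$$
\|f-\Pi_Ff\|_2^2\le C\,\mathcal E_H(f). \tag{4.8}
$$

Let $v$ be one of the $v_j$, with support $B$ and $n=|B|$. At level $k$ we have $\delta(\mathbb Rv)\le K2^{-kD}\le K^2/n$. If $n$ exceeds a suitable constant, (4.7) applies to the target $\pi_B$ and the subspace $\mathbb Rv$. Combine it with Lemma 2.1 and average over the boundary values. For $g\in C_b^1$, this gives
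$$
\|g-\Pi_{\mathbb Rv}g\|_2^2\le\big(C+Ce^{-cn+Cn^{D/(D+1)}}\big)\int\|\nabla_Bg\|^2d\pi\le C\int\|\nabla_Bg\|^2d\pi .
$$
For bounded $n$ the same bound follows from (2.1).

The supports of the $v_j$ are disjoint and do not interact. So, given $X+F$, the coefficients of the $v_j$ are independent. The Efron–Stein inequality gives
$$
\|g-\Pi_Fg\|_2^2\le\sum_j\|g-\Pi_{\mathbb Rv_j}g\|_2^2\le C\mathcal D(g).
$$
Hence $\|f-\Pi_Ff\|_2^2\le C\mathcal K(f)$, and (4.8) follows from Lemma 2.2.

*Step 2: the whole cycle.* Let $k_0$ be the least $k$ with $K2^{-kD}\le\delta_0/\ell$. Then $2^{k_0D}\le C\ell$. If $k_0\le k_*$, Theorem 3.1 gives (4.8) for $F=F_{k_0}$. A cycle at level $k_0$ moves only within cosets of $F_{k_0}$, so we count it as a single factor.

The sweep $H$ is a product of $q$ relaxations at level $0$. Thus $P=P_1\cdots P_n$ with
$$
n\le q+K\sum_{k<k_0}\mu^k+\mu^{k_0}\le C\nu .
$$
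Each $P_j$ is $\pi$-invariant and moves within cosets of a subspace satisfying (4.8).

Let $\Pi_j$ be the corresponding projection. The contraction $P_j$ fixes the range of $\Pi_j$, and hence so does its adjoint. Therefore
$$I-P_j=(I-\Pi_j)(I-P_j)(I-\Pi_j).$$
For $u\in L^2(\pi)$, put $u_j=P_{j+1}\cdots P_nu$. Then
$$
\|u_j-u\|_2\le\sum_{i>j}\|P_iu-u\|_2\le Cn\,\mathcal E_H(u)^{1/2}.
$$
It follows that $\|(I-\Pi_j)u_j\|_2\le Cn\,\mathcal E_H(u)^{1/2}$. Since $(I-P)u=\sum_j(I-P_j)u_j$, we obtain, for all $u,v\in L^2(\pi)$,
$$
|\langle v,(I-P)u\rangle_\pi|\le C\nu^2\,\mathcal E_H(v)^{1/2}\mathcal E_H(u)^{1/2}. \tag{4.9}
$$
The same argument proves (4.9) for $H$ in place of $P$, without the factor $\nu^2$.

*Step 3: conclusion.* The kernel $P$ begins or ends with $H$. So either $\|Pu\|_2\le\|Hu\|_2$ for all $u$, or $\|P^*u\|_2\le\|H^*u\|_2$ for all $u$. The adjoint $H^*$ is also a sweep. We have $2\mathcal E_P(u)\ge\|u\|_2^2-\|Pu\|_2^2$, and likewise with $P^*$. Lemma 2.2 therefore gives
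$$
\mathcal E_P\ge c\,\mathcal E_H. \tag{4.10}
$$
It also shows that $P$ and $H$ have norm less than one on centred functions. The bounds on the gap follow from (4.9) and (4.10).

Let $f$ be centred with $\|f\|_2=1$. Put $u=(I-P)^{-1}f$ and $v=(I-H)^{-1}f$. Then
$$\tau_P(f)=\langle f,u\rangle_\pi=\mathcal E_P(u),\qquad \tau_H(f)=\langle f,v\rangle_\pi=\mathcal E_H(v).$$
By (4.9) and (4.10),
$$
\begin{aligned}
\tau_H(f)&=\langle v,(I-P)u\rangle_\pi\le C\nu^2\sqrt{\tau_H(f)\tau_P(f)},\\
\tau_P(f)&=\langle u,(I-H)v\rangle_\pi\le C\sqrt{\tau_P(f)\tau_H(f)} .
\end{aligned}
$$
These are the remaining bounds. ∎

### 4.5 Proof of Theorem 3.3

Let $s=\delta_0/\ell$ and $Y=X+(s\Sigma)^{1/2}Z$. Observing $Y$ is equivalent to observing $Y_\Theta$ with $\Theta=(s\Sigma)^{-1}$. Since $(I+\Theta)^{-1}\le s\Sigma$, we have $\delta(\Theta)\le s$.

For bounded $f$, put
$$\phi(y)=\mathbb E[f(X)\mid Y=y],\qquad g(x)=\mathbb E[\phi(Y)\mid X=x].$$
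Then $g\in C_b^1$ and $(s\Sigma)^{1/2}\nabla g(x)=\mathbb E[Z\phi(Y)\mid X=x]$. Bessel's inequality for the orthonormal family $1,Z_1,\dots,Z_d$ gives
$$
(f(x)-g(x))^2+s\langle\nabla g(x),\Sigma\nabla g(x)\rangle\le\mathbb E[(f(X)-\phi(Y))^2\mid X=x].
$$
Integrating and applying Theorem 3.1, we get $\mathcal K_{s\Sigma}(f)\le C\mathcal E_H(f)$. This extends to $L^2(\pi)$ by continuity. Since $\mathcal K_{t\Sigma}\le\max\{1,t/s\}\,\mathcal K_{s\Sigma}$,
$$
\mathcal K_{t\Sigma}(f)\le C(1+t\ell)\,\mathcal E_H(f)\qquad(t>0). \tag{4.11}
$$

For any invariant kernel $P$ we have $\mathcal E_P(f)\le4\|f-g\|_2^2+2\mathcal E_P(g)$. For the diffusion, the spectral theorem gives $\mathcal E_{L_{\Sigma,t}}(g)\le t\mathcal D_\Sigma(g)$. Along a stationary Hamiltonian trajectory, the velocity at each time has law $N_d(0,\Sigma)$ and is independent of the position. Hence
$$
2\mathcal E_{M_{\Sigma,t}}(g)\le t\int_0^t\mathbb E\langle\nabla g(x_u),\dot x_u\rangle^2du=t^2\mathcal D_\Sigma(g).
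$$
Thus $\mathcal E_{L_{\Sigma,t}}\le4\mathcal K_{t\Sigma}$ and $\mathcal E_{M_{\Sigma,t}}\le4\mathcal K_{t^2\Sigma}$. Now (4.11) proves both comparisons.

Taking $t=1$ gives $1-e^{-\lambda(\Sigma)}\le C\ell\gamma$, and so $\min\{\lambda(\Sigma),1\}\le C\ell\gamma$. Finally, Lemma 2.2 gives $\mathcal E_H\le C\mathcal D$, and hence $\lambda(I)\ge c\gamma$. ∎

## A Proof of technical lemmas

### A.1 Proof of Lemma 2.1

We may take $B=\Lambda$. Write $n=|B|$. Translate so that $m_B=0$, absorbing linear terms into the $U_i$, and normalize so that $\int e^{-V}=1$.

Since the $b_i'$ are bounded, $\langle x,\nabla V(x)\rangle\ge\frac\kappa4\|x\|^2-Cn$. Integration by parts gives
$$
\int g^2\langle x,\nabla V\rangle\,d\pi=n\|g\|_2^2+2\int g\langle x,\nabla g\rangle\,d\pi .
$$
This is justified because $\nabla V$ grows at most exponentially and $\pi$ has Gaussian tails. It follows that
$$\int\|x\|^2g^2d\pi\le C_1(n\|g\|_2^2+\mathcal D(g)).$$
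For the ball $G=\{\|x\|^2\le2C_1n\}$, we deduce
$$\int_{G^c}g^2d\pi\le\tfrac12\|g\|_2^2+\tfrac12\mathcal D(g).$$
Taking $g=1$ shows that $\pi(G)\ge1/2$. Applying the bound to $g$ minus its mean on $G$ gives
$$
\mathrm{Var}_\pi(g)\le\mathcal D(g)+2\iint_{G\times G}(g(x)-g(x'))^2\pi(dx)\pi(dx'). \tag{A.1}
$$

Let $k=\lceil n^{1/(D+1)}\rceil$. Partition $\mathbb T$ into boxes with sides between $k$ and $2k$, using a single box if $L<k$. Translate the partition uniformly at random. Let $S$ be the set of sites that interact with a site of another box. Each site belongs to $S$ with probability at most $C/k$.

Let $A'$ be $A$ with the entries between different boxes deleted. It is positive semidefinite, and $|\langle x,(A-A')x\rangle|\le A_0\|x_S\|^2$, where $A_0=K(2r+1)^D$. So the function
$$
V_S(x)=\tfrac12\langle x,A'x\rangle+\sum_iU_i(x_i)+\tfrac12A_0\|x_S\|^2
$$
satisfies $V\le V_S\le V+A_0\|x_S\|^2$.

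The measure $e^{-V_S}$ is a product over the boxes. As in (2.1), its Poincaré constant is at most $e^{Ck^D}$. Since $e^{-V_S}\le e^{-V}$,
$$
\iint(g(x)-g(x'))^2e^{-V_S(x)-V_S(x')}dx\,dx'\le2e^{Ck^D}\mathcal D(g).
$$
Now average over the partition. For $x,x'\in G$, Jensen's inequality gives
$$\mathbb E\exp(-A_0\|x_S\|^2-A_0\|x'_S\|^2)\ge e^{-Cn/k}.$$
So the double integral in (A.1) is at most $2e^{Ck^D+Cn/k}\mathcal D(g)$. The choice of $k$ completes the proof. ∎

### A.2 Proof of Lemma 2.2

By (2.1) and tensorization, $\|g-\pi_{\Lambda_k}g\|_2^2\le C\mathcal D(g)$. The triangle inequality along the $q$ steps of a stationary sweep gives $\mathcal E_H(g)\le C\mathcal D(g)$. Since $\mathcal E_H(f)\le4\|f-g\|_2^2+2\mathcal E_H(g)$, the first inequality follows. The third follows from $2\langle f,Hf\rangle_\pi\le\|f\|_2^2+\|Hf\|_2^2$.

For the second, we may assume $f\in C_b^1$ by density. Put $g_0=f$ and $g_k=\pi_{\Lambda_k}g_{k-1}$. Then $\partial_jg_k=0$ for $j\in\Lambda_k$. For $j\notin\Lambda_k$,
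$$
\partial_jg_k=\pi_{\Lambda_k}(\partial_jg_{k-1})-\sum_{i\in\Lambda_k}A_{ji}\,\mathrm{Cov}_{\Lambda_k}(g_{k-1},x_i).
$$
Under $\pi_{\Lambda_k}$ the $x_i$ are independent with variances at most $C$. Bessel's inequality gives
$$\sum_{i\in\Lambda_k}\mathrm{Cov}_{\Lambda_k}(g_{k-1},x_i)^2\le C\,\mathrm{Var}_{\Lambda_k}(g_{k-1}).$$
In particular $g_k\in C_b^1$.

Let $a_k$ be the $L^2(\pi)$ norm of the gradient of $g_k$ in the coordinates $\Lambda_1\cup\dots\cup\Lambda_k$, with $a_0=0$. The last two displays show that $a_k\le a_{k-1}+C\|g_{k-1}-g_k\|_2$. Therefore
$$
\mathcal K(f)\le\|f-g_q\|_2^2+a_q^2\le C\sum_{k=1}^q\|g_{k-1}-g_k\|_2^2=C(\|f\|_2^2-\|Hf\|_2^2).\qquad∎
$$
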